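\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb}

\newenvironment{proof}{\noindent{\bf Proof:}}{\hspace*{\fill}\rule{6pt}{6pt}\bigskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\renewcommand{\Pr}{\mathop{\bf Pr}\nolimits}
\newcommand{\E}{\mathop{\bf E}\nolimits}
\newcommand{\LCS}{\mathop{\rm LCS}\nolimits}

\begin{document}

\title{Markov Sources Attain the Zero-Error Capacity Threshold\\ for Deletion Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kash, Mitzenmacher, Thaler, and Ullman showed that a fraction $p$ of
adversarial deletions can be corrected at positive rate when
$p<1-\gamma$, where $\gamma n$ is the asymptotic expected length of
the longest common subsequence of two independent length-$n$ samples
from a symmetric binary first-order Markov chain. We prove that their
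condition becomes necessary and sufficient once arbitrary stationary
ergodic Markov chains of finite order are allowed. This holds over
every finite alphabet and, with $L+1$ samples in place of two, for
every fixed list size $L$. We also show that whenever a positive rate
is possible, one is achieved by random Markov codebooks, and by
explicit codes with polynomial-time encoding and decoding. We
characterize and attain the threshold without evaluating it; its
numerical value for non-binary alphabets remains open.
\end{abstract}

\section{Introduction}

The past decade has brought much progress on the {\em adversarial
deletion channel}. Here a string of $n$ symbols from an alphabet of
size $k$ is sent, and an adversary who sees it removes up to $pn$
symbols. The receiver gets the surviving symbols in order, with no
indication of where the others stood. The receiver must identify the
codeword, or more generally name at most $L$ codewords that include
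it. The most basic question about this channel is which values of $p$
permit a positive rate. We write $p^*(k,L)$ for their supremum.

Kash, Mitzenmacher, Thaler, and Ullman \cite{KMTU} raised this
question and related it to the longest common subsequence (LCS) of
random strings. They proved that $p^*(2,1)\ge 1-\gamma$, where
$\gamma$ is the normalized expected LCS of two strings drawn from a
symmetric first-order Markov chain. Lueker's bound for uniform strings
\cite{Lueker} then gives $p^*(2,1)\ge0.1731$, and their experiments with
other chains pointed to about $0.25$. They observed that further
distributions could be tried, and asked whether there are better ways
to choose a codebook.

Later progress came from structured codes. Bukh, Guruswami, and
H{\aa}stad \cite{BGH} reached the fraction $1-2/(k+\sqrt k)$.
Guruswami, He, and Li \cite{GHL} showed that $p^*(2,1)<1/2$, and Hamai
\cite{Hamai} recently proved that $p^*(2,1)=\sqrt2-1$. Restricting to
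the two most frequent symbols, as in \cite{GHL}, these results give
\[
1-\frac{2}{k+\sqrt k}\;\le\;p^*(k,1)\;\le\;1-\frac{2(2-\sqrt2)}{k},
\]
with a gap for every $k\ge3$. If lists may be arbitrarily large, the
threshold is $1-1/k$ \cite{GW,GHS}. For $k\ge3$ and fixed $L$ we know
of no earlier characterization of $p^*(k,L)$, and no random or explicit
construction that has been shown to attain it.

We show that the approach of \cite{KMTU} attains the threshold in all
of these cases, provided that the chain may have longer memory.

To be precise, fix $k\ge2$ and $L\ge1$, and put $d=L+1$. A {\em
$(p,L)$-code} is a collection of strings in $\{0,\ldots,k-1\}^n$ in
which any $d$ members have no common subsequence of length at least
$(1-p)n$. This is exactly the condition for decoding $pn$ deletions
with lists of size $L$. The capacity at $p$ is {\em non-zero} if, for
some $R>0$ and infinitely many $n$, there is a $(p,L)$-code with at
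least $2^{Rn}$ members. It is harmless to allow repeated members,
since no string can occur more than $L$ times.

A {\em source} is the law $\mu$ of a stationary ergodic sequence of
symbols. It is a {\em Markov source} if, for some $r$, the conditional
law of each symbol given the past depends only on the preceding $r$
symbols. Periodic chains and transition probabilities equal to zero
are allowed. Write $\LCS(x^1,\ldots,x^d)$ for the length of a longest
common subsequence of $d$ strings. For independent samples
$X^1,\ldots,X^d$ from $\mu$, define the {\em Chv\'atal--Sankoff
constant}
\[
\gamma_d(\mu)=\lim_{n\to\infty}\frac1n
\E\big[\LCS(X^1[1,n],\ldots,X^d[1,n])\big].
\]
As in the uniform case \cite{CS}, the expectation is superadditive in
$n$, so the limit exists and equals the supremum over $n$.

\begin{theorem}\label{thm:main}
For every $k\ge2$, $L\ge1$, and $0<p<1$, the following are equivalent.
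\begin{enumerate}
\item[(a)] The capacity at $p$ is non-zero.
\item[(b)] Some source $\mu$ has $p<1-\gamma_{L+1}(\mu)$.
\item[(c)] Some Markov source $\mu$ has $p<1-\gamma_{L+1}(\mu)$.
\item[(d)] For some Markov source and some $R>0$, a collection of
$\lceil2^{Rn}\rceil$ independent samples of length $n$ is a
$(p,L)$-code with probability $1-2^{-\Omega(n)}$.
\item[(e)] There is an infinite family of $(p,L)$-codes, with rate
bounded away from zero, that can be encoded and decoded in
deterministic polynomial time.
\end{enumerate}
In particular,
\[
p^*(k,L)=1-\inf_{\mu}\gamma_{L+1}(\mu),
\]
where the infimum may be taken over all sources or over Markov sources.
\end{theorem}

The order of the chain, the rate, and the polynomial bounding the
running time may depend on $k$, $L$, and $p$. Theorem~\ref{thm:main}
plays the role for deletions that the criterion of Wang, Budkuley,
Bogdanov, and Jaggi \cite{WBBJ} plays for adversarial channels that
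preserve synchronization. For random deletions there is a related
theorem of Li and Tan \cite{LiTan}, that Markov inputs of growing order
approach the Shannon capacity.

The usual way to turn an optimal code into a structured one is to use
it as the inner code of a concatenation. With deletions this runs into
a difficulty. A common subsequence may pair part of one inner codeword
with a part of another that has a different length and position, and
the definition of a $(p,L)$-code gives too little control over such
pairs. We get around this by passing through a stationary source.
Section~\ref{sec:converse} extracts a source from an arbitrary code of
positive rate. Section~\ref{sec:inner} shows that samples from a
source are well behaved on all substrings at once.
Sections~\ref{sec:markov} and~\ref{sec:explicit} use these samples to
build Markov sources and explicit codes. The remaining implications,
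from (c) to (b) and from (d) or (e) to (a), are immediate.

\section{From Codebooks to Sources}\label{sec:converse}

We begin with the implication from (a) to (b). Following \cite{GHL},
we use the pigeonhole principle to find codewords with the same local
statistics, and then shift them at random. We record the frequencies
of all blocks. After the shifts, blocks that face one another are
independent and have nearly the same law, so the codewords behave
locally like independent samples from one source. We use Birkhoff's
ergodic theorem and the ergodic decomposition, which expresses a
stationary law as a mixture of sources; see \cite{Shields}.

\begin{theorem}\label{thm:converse}
If $0<p<1$ and the capacity at $p$ is non-zero, then some source $\mu$
has $\gamma_d(\mu)<1-p$.
\end{theorem}

\begin{proof}
We first gain some slack in $p$. Suppose we have $(p,L)$-codes of size
at least $2^{2Rn}$. Put $\alpha=\min(1/2,R/\log_2k)$ and
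$h=\lfloor\alpha n\rfloor$. At least $2^{Rn}$ codewords share their
first $h$ symbols. Removing this prefix leaves strings of length
$n'=n-h$, any $d$ of which have LCS less than
\[
(1-p)n-h=n'-pn\le\big(1-(1+\alpha/2)p\big)n'
\]
when $n$ is large. We may therefore assume that, for some $p'>p$ and
infinitely many $n$, there is a $(p',L)$-code of size at least
$2^{Rn}$. We find a source with $\gamma_d(\mu)\le1-p'$.

For a string $x$ and an interval $I$ of positions, let $\nu_\ell(x,I)$
be the law of the block $x[t,t+\ell)$ when $t$ is uniform in $I$. For
this purpose we extend $x$ by zeros. For each $\ell\ge1$ choose an
integer $w_\ell$, independent of $n$, so large that
\[
\frac{k^\ell\log_2(w_\ell+1)}{w_\ell}\le\frac{R}{2^{\ell+1}}.
\]
The {\em $\ell$-windows} are the intervals $((a-1)w_\ell,aw_\ell]$ for
integers $1\le a\le n/w_\ell$. The {\em profile} of $x$ lists
$\nu_\ell(x,I)$ for every $\ell$ and every $\ell$-window $I$. Each
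entry is specified by $k^\ell$ integers between $0$ and $w_\ell$, so
the number of profiles is at most
\[
\prod_{\ell\ge1}(w_\ell+1)^{k^\ell n/w_\ell}\le2^{Rn/2}.
\]
For large $n$ the code thus has $d$ members $x^1,\ldots,x^d$ with the
same profile.

For a law $\nu$ on blocks of length $\ell$, let $\Lambda_\ell(\nu)$ be
the expected LCS of $d$ independent samples from $\nu$, divided by
$\ell$. This is a continuous function of $\nu$ with values in $[0,1]$.
Fix $\ell$ and an integer $W\ge1$, and let $s_1,\ldots,s_d$ be
independent and uniform in $\{0,\ldots,W-1\}$. For
$1\le t\le n-W-\ell$ put
\[
B^i_t=x^i[t+s_i,t+s_i+\ell).
\]
As $t$ runs through one residue class modulo $\ell$, these are
consecutive disjoint blocks of $x^i$, so their common subsequences can
be concatenated. Averaging over the residue class and the shifts gives
\begin{equation}\label{eq:blocks}
\LCS(x^1,\ldots,x^d)\ge\sum_{t=1}^{n-W-\ell}
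\frac1\ell\,\E\big[\LCS(B^1_t,\ldots,B^d_t)\big].
\end{equation}

For fixed $t$ the blocks $B^i_t$ are independent, with laws
$\nu_\ell(x^i,[t,t+W))$. Apart from at most $2w_\ell$ positions,
$[t,t+W)$ is a union of $\ell$-windows. Since the profiles agree, each
of the $d$ laws is within $2w_\ell/W$ of the first in total variation.
Hence (\ref{eq:blocks}) yields
\begin{equation}\label{eq:finite}
1-p'\ge\frac1n\sum_{t=1}^{n-W-\ell}
\Lambda_\ell\big(\nu_\ell(x^1,[t,t+W))\big)-\frac{2dw_\ell}{W}.
\end{equation}
The string $x^1$ depends on $n$, but not on $\ell$ or $W$.

Pass to a subsequence of lengths $n$ along which $\nu_m(x^1,[1,n])$
converges for every $m$. Moving the interval $[1,n]$ by one position
changes this law by at most $1/n$. The limits are therefore the block
laws of a stationary sequence $X$. The $t$th term of the sum in
(\ref{eq:finite}) is a fixed bounded function of the $W+\ell-1$ symbols
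starting at $t$. Letting $n\to\infty$, we obtain
\begin{equation}\label{eq:limit}
1-p'\ge\E\big[\Lambda_\ell\big(\nu_\ell(X,[1,W])\big)\big]
-\frac{2dw_\ell}{W}
\end{equation}
for every $\ell$ and $W$.

By the ergodic decomposition, $X$ can be generated by choosing a random
source $\mu$ and then sampling from it. By the ergodic theorem,
$\nu_\ell(X,[1,W])$ converges almost surely to $\mu_\ell$, the law of a
block of length $\ell$ under $\mu$. Letting $W\to\infty$ in
(\ref{eq:limit}) and using bounded convergence gives
$\E[\Lambda_\ell(\mu_\ell)]\le1-p'$. Letting $\ell\to\infty$ in the
same way gives $\E[\gamma_d(\mu)]\le1-p'$. Some source therefore has
$\gamma_d(\mu)\le1-p'<1-p$.
\end{proof}

We remark that the size of the code is used in an essential way. For
every $p<1/2$ there are arbitrarily large binary $(p,1)$-codes, made of
periodic strings with very different periods \cite{BM}. No two of
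these strings have similar local statistics, and each one on its own
gives a source with $\gamma_2=1$.

\section{From Sources to Inner Codes}\label{sec:inner}

We next show that every source yields codes that can be concatenated.
A {\em $(\gamma,\delta)$-inner code} consists of strings
$b_1,\ldots,b_Q$ of a common length $M$ with the following property.
Whenever $j_1,\ldots,j_d$ are distinct indices and $y^i$ is a
contiguous substring of $b_{j_i}$,
\begin{equation}\label{eq:span}
\LCS(y^1,\ldots,y^d)\le\frac{\gamma}{d}\sum_{i=1}^d|y^i|+\delta M.
\end{equation}
For $d=2$ this is essentially the {\em span} condition of \cite{BGH},
where it is verified for a particular family of strings. We call the
inner code {\em marked} if, for some $s$, every $b_j$ begins with 1,
ends with $10^{s+1}$, and contains no other occurrence of $0^{s+1}$.

We use Kingman's theorem \cite{Kingman} in the following form. If $T$
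preserves a probability measure, and random variables
$0\le Z_m\le Cm$ satisfy $Z_{m+m'}\ge Z_m+Z_{m'}\circ T^m$, then
$Z_m/m$ converges almost surely and in mean. The map $T$ need not be
ergodic.

\begin{lemma}\label{lem:inner}
Let $\mu$ be a source and $\gamma=\gamma_d(\mu)$. For every $Q$ and
every $\delta>0$, there are marked $(\gamma,\delta)$-inner codes with
$Q$ strings and arbitrarily large length $M$.
\end{lemma}

\begin{proof}
Fix nonnegative integers $a_1,\ldots,a_d$ with sum $A$. For
independent samples from $\mu$, put
\[
Z_m=\LCS(X^1[1,a_1m],\ldots,X^d[1,a_dm]).
\]
We first bound the mean by a standard symmetry argument. Cut each
$X^i[1,Am]$ into $d$ consecutive pieces, the $j$th having length
$a_{i+j}m$, with indices taken modulo $d$. For each $j$, the $j$th
pieces of the $d$ strings have expected LCS $\E[Z_m]$, by stationarity,
independence, and the symmetry of the LCS. Concatenating, and recalling
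that $\gamma$ is a supremum, we get
\begin{equation}\label{eq:mean}
d\,\E[Z_m]\le\E\big[\LCS(X^1[1,Am],\ldots,X^d[1,Am])\big]\le\gamma Am.
\end{equation}

Kingman's theorem applies with the map $T$ that shifts each $X^i$ by
$a_i$ places. So $Z_m/m$ converges almost surely and in mean to
$Z=\limsup_m Z_m/m$. Shifting a single sequence $X^i$ by one place
changes $Z_m$ by at most 1, and so leaves $Z$ unchanged. Since $\mu$ is
ergodic, $Z$ is almost surely constant as a function of $X^i$ when the
other sequences are held fixed. Thus averaging over $X^i$ changes $Z$
only on a null set. Doing this for $i=1,\ldots,d$ shows that $Z=\E[Z]$
almost surely. With (\ref{eq:mean}) this gives
\begin{equation}\label{eq:tail}
\Pr\big[Z_m>\gamma Am/d+m\big]\longrightarrow0
\qquad\text{as }m\to\infty.
\end{equation}

Now fix an integer $G\ge4/\delta$ and draw $Q$ independent samples of
length $Gm$. Divide each into $G$ segments of length $m$. There are a
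bounded number of ways, independent of $m$, to choose $d$ distinct
samples and a run of consecutive segments in each. By stationarity,
(\ref{eq:tail}) applies to every choice. For large $m$ we may therefore
fix samples for which every choice has LCS at most $m$ plus $\gamma/d$
times its total length. An arbitrary substring can be extended to a run
of segments by adding at most $2m$ symbols. Since $\gamma\le1$,
substrings $y^1,\ldots,y^d$ of distinct samples satisfy
\[
\LCS(y^1,\ldots,y^d)\le\frac\gamma d\sum_i|y^i|+3m.
\]

Finally let $s=\lceil\sqrt m\,\rceil$. In each sample insert a 1 after
every $s$ symbols, then put 1 in front and $10^{s+1}$ at the end. The
resulting strings are marked and have a common length $M\ge Gm$. Each
received $O(\sqrt m)$ new symbols, and a new symbol raises an LCS by at
most 1. For large $m$ the additive error is thus at most
$4m\le\delta M$.
\end{proof}

For a string $u=(u_1,\ldots,u_N)$ over $\{1,\ldots,Q\}$, write
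$b(u)=b_{u_1}\cdots b_{u_N}$. The next lemma adapts the concatenation
argument of \cite{BGH} to $d$ strings.

\begin{lemma}\label{lem:concat}
Let $b_1,\ldots,b_Q$ be a $(\gamma,\delta)$-inner code of length $M$.
If $u^1,\ldots,u^d$ have length $N$ and $\LCS(u^i,u^j)\le\delta N$ for
all $i\ne j$, then
\[
\LCS(b(u^1),\ldots,b(u^d))\le(\gamma+d^2\delta)MN.
\]
\end{lemma}

\begin{proof}
Fix a common subsequence and an occurrence of it in each string. Label
each of its symbols with the vector $(a_1,\ldots,a_d)$, where $a_i$ is
the number of the inner block of $b(u^i)$ in which the symbol occurs.
The labels are nondecreasing in every coordinate. They therefore divide
the subsequence into at most $dN$ pieces of constant label.

Consider first the pieces for which $u^1_{a_1},\ldots,u^d_{a_d}$ are
distinct. For each such piece, apply (\ref{eq:span}) to the shortest
substrings containing its $d$ occurrences. Within one string these
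substrings are disjoint. These pieces thus have total length at most
$\gamma MN+dN\delta M$.

For the other pieces, fix $i<j$, and let $S$ be the set of pairs
$(a_i,a_j)$ arising from labels with $u^i_{a_i}=u^j_{a_j}$. Choose a
maximal subset $S'$ of $S$ in which no two pairs agree in either
coordinate. The pairs in $S'$ increase strictly in both coordinates, so
they give a common subsequence of $u^i$ and $u^j$. Hence
$|S'|\le\delta N$. By maximality, every pair in $S$ agrees in some
coordinate with a pair in $S'$. Every symbol in these pieces therefore
occurs in one of $|S'|$ blocks of $b(u^i)$ or one of $|S'|$ blocks of
$b(u^j)$. There are at most $2\delta MN$ such symbols.

Summing over $i<j$, the total length is at most
$(\gamma+d\delta+d(d-1)\delta)MN$.
\end{proof}

\section{Using Higher-Order Markov Chains}\label{sec:markov}

We cannot simply draw a codebook from the source given by
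Theorem~\ref{thm:converse}. Nothing we have proved prevents it from
having zero entropy, and we have no exponential tail bound of the kind
used in \cite{KMTU}. We instead string together independent random
members of an inner code. The marks make the resulting process Markov.
This proves that (b) implies (c) and (d).

\begin{theorem}\label{thm:markov}
Let $\mu$ be a source with $0<p<1-\gamma_d(\mu)$. Then there are a
Markov source $\mu'$ with $p<1-\gamma_d(\mu')$ and a constant $R>0$
such that, for all large $n$, a collection of $\lceil2^{Rn}\rceil$
independent length-$n$ samples from $\mu'$ is a $(p,L)$-code with
probability at least $1-2^{-Rn}$.
\end{theorem}

\begin{proof}
Put $\gamma=\gamma_d(\mu)$ and choose $\delta>0$ with
$\gamma+d^2\delta<1-p$. By Lemma~\ref{lem:inner} there is a marked
$(\gamma,\delta)$-inner code with $Q\ge2^{5/\delta}$ strings. Let $M$
be its length. Let $u_1,u_2,\ldots$ be independent and uniform in
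$\{1,\ldots,Q\}$. Let $\mu'$ be the law of $b_{u_1}b_{u_2}\cdots$, read
from an independent uniformly chosen position in the first block.

The pair consisting of the current index $u_a$ and the position within
the current block is an irreducible finite Markov chain, started in its
stationary law. The output is a function of this chain, so $\mu'$ is
stationary and ergodic.

Next, the pattern $0^{s+1}$ occurs exactly at the ends of blocks. The
last $2M$ symbols thus reveal where the last completed block ended, and
hence the possibly empty prefix $v$ of the current block that has been
read. The blocks are independent. So, given the whole past, the current
index is uniform among those $j$ for which $b_j$ begins with $v$. The
law of the next symbol therefore depends only on the last $2M$ symbols,
and $\mu'$ is a Markov source.

Put $N=\lceil n/M\rceil+1$. A length-$n$ sample from $\mu'$ is a
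substring of $b(u)$, where $u$ is uniform in $\{1,\ldots,Q\}^N$. For two
independent strings $u,u'$ of this kind, a union bound over the
positions of a common subsequence gives
\[
\Pr[\LCS(u,u')\ge\delta N]\le
\binom{N}{\lceil\delta N\rceil}^2Q^{-\delta N}\le2^{-3N}.
\]
Draw $2^N$ samples. With probability at least $1-2^{-N}$, every pair of
their index strings has LCS below $\delta N$. In that case
Lemma~\ref{lem:concat} shows that any $d$ of the samples have LCS at
most
\[
(\gamma+d^2\delta)MN\le(\gamma+d^2\delta)(n+2M),
\]
which is less than $(1-p)n$ for large $n$. This proves the claim about
codes, with $R=1/M$. Looking at just $d$ of the samples and taking
expectations gives $\gamma_d(\mu')\le\gamma+d^2\delta<1-p$.
\end{proof}

The formula for $p^*(k,L)$ is now proved. Applying it to the theorems
of \cite{Hamai} and \cite{BGH} quoted in the introduction turns them
into statements about random sequences.

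\begin{corollary}
The infimum of $\gamma_2(\mu)$ over binary sources, and also over
binary Markov sources, is $2-\sqrt2\approx0.586$. Over $k$ symbols,
the infimum over Markov sources is at most $2/(k+\sqrt k)$.
\end{corollary}

Thus chains with longer memory go well below the value $0.75$ suggested
by the first-order experiments of \cite{KMTU}. For comparison, uniform
strings over a large alphabet have $\gamma_2\sim2/\sqrt k$ \cite{KLM}.

We make two remarks. First, a non-zero capacity always has a finite
certificate. This is a marked $(\gamma,\delta)$-inner code with
rational parameters satisfying $Q\ge2^{5/\delta}$ and
$\gamma+d^2\delta<1-p$. The proof above uses nothing else, and
Theorem~\ref{thm:converse} and Lemma~\ref{lem:inner} show that such a
code exists whenever the capacity is non-zero. So the span method of
\cite{BGH} loses nothing. If their bound can be improved for some $k$,
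an exhaustive search for inner codes will eventually improve it.

Second, the proofs of the formula apply unchanged to the maximum weight
of an alignment, where each aligned $d$-tuple of symbols has a weight
in $[0,1]$ that is symmetric in its arguments and equals 1 when they
all agree. For example, take $d=2$ and give a mismatch weight $1/2$.
Two strings of length $n$ with maximum weight $S$ then have edit
distance $2n-2S$, counting insertions, deletions, and substitutions at
unit cost. Hence the supremum of the relative edit distances of
positive-rate codes equals the supremum, over Markov sources, of the
limiting expected relative edit distance of two independent samples.

\section{Explicit Codes}\label{sec:explicit}

It remains to show that (b) implies (e). We use two known families of
outer codes. Each has rate bounded away from zero, an alphabet whose
size does not depend on the length $N$, and a deterministic
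polynomial-time encoder.
\begin{enumerate}
\item For every $\delta>0$ and all large $N$, there is such a code in
which distinct codewords have LCS at most $\delta N$ (Haeupler and
Shahrasbi \cite{HS}; see also \cite{GW}).
\item For every $0<\epsilon<1$ and $\Gamma>0$, there is an infinite
family of such codes that can be list decoded in deterministic
polynomial time from $(1-\epsilon)N$ deletions and $\Gamma N$
insertions (Haeupler, Shahrasbi, and Sudan \cite{HSS}, Theorem 1.1).
The lists may grow with $N$.
\end{enumerate}
Our decoder is the sliding-window decoder of Guruswami, Haeupler, and
Shahrasbi \cite{GHS}. Lemma~\ref{lem:concat} lets us prune its output
to $L$ codewords.

\begin{theorem}\label{thm:explicit}
Let $\mu$ be a source with $0<p<1-\gamma_d(\mu)$. Then there is an
infinite family of $(p,L)$-codes, with rate bounded away from zero,
that can be encoded and decoded in deterministic polynomial time.
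\end{theorem}

\begin{proof}
Put $\gamma=\gamma_d(\mu)$, write $1-p=\gamma+4\epsilon$, and let
$\delta=\epsilon/d^2$ and $\Gamma=2L/\epsilon$. Take the two outer codes
with these parameters and a common length $N$. Encode a message of
$\Omega(N)$ bits with both, and pair the two results symbol by symbol.
This gives a string $u$ over an alphabet of constant size $Q$. Strings
arising from distinct messages have LCS at most $\delta N$.

By Lemma~\ref{lem:inner}, fix a $(\gamma,\delta)$-inner code with $Q$
strings and length $M\ge1/\epsilon$. It is a finite table that does not
depend on $N$. The codeword is $b(u)$, of length $n=MN$. The rate is
bounded away from zero, and by Lemma~\ref{lem:concat} any $d$ codewords
have LCS at most $(\gamma+\epsilon)n<(1-p)n$.

Suppose the receiver gets a subsequence $y$ of $b(u)$ with
$|y|\ge(\gamma+4\epsilon)MN$. Consider the windows of $y$ of length
$\lceil(\gamma+\epsilon)M\rceil$, one starting every
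$\lfloor\epsilon M\rfloor$ positions. There are at most $2N/\epsilon$
of them. Each is longer than $(\gamma+\delta)M$, so by (\ref{eq:span})
it is a subsequence of $b_j$ for at most $L$ indices $j$. Write down
these indices, window by window, to form a string $z$ of length at most
$\Gamma N$.

At least $\epsilon N$ inner blocks keep $(\gamma+3\epsilon)M$ or more
of their symbols, since otherwise $y$ would be too short. The remains
of each such block contain a whole window, and the index of the block
is written down for that window. Thus $\LCS(u,z)\ge\epsilon N$. It
follows that $z$ is obtained from $u$ by at most $(1-\epsilon)N$
deletions and $\Gamma N$ insertions.

Apply the list decoder of the second outer code to the second
coordinates of $z$. In polynomial time it returns a list containing the
message. Encode each message on the list, and keep those whose codeword
has $y$ as a subsequence. The true message is kept. Since we have a
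$(p,L)$-code, at most $L$ messages are kept in all.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Conclusion}

For every finite alphabet and every fixed list size $L$, the adversarial
deletion channel has non-zero capacity at $0<p<1$ exactly when
$p<1-\gamma_{L+1}(\mu)$ for some finite-order Markov source $\mu$. As
far as the threshold is concerned, no way of choosing a codebook does
better than sampling from such a source, and requiring efficient
encoding and decoding costs nothing.

The main question left open is the value of the infimum. In particular,
the bound of \cite{BGH} is optimal for alphabet size $k$ if and only if
\[
\gamma_2(\mu)\ge\frac{2}{k+\sqrt k}
\]
for every $k$-ary source $\mu$. For $k=2$ this inequality follows from
Hamai's theorem. We have not been able to prove or refute it for any
$k\ge3$.

Our argument also leaves quantitative questions. Because it passes to a
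limit, it gives no bound on the order of the chain needed to come within
$\epsilon$ of the threshold, and no lower bound on the resulting rate.
Exhaustive search approximates $p^*(k,L)$ from below. Is there also a
procedure that approximates it from above?

\end{document}
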